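\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{HOW FAR A LIE TRAVELS IN\\ HIDDEN MARKOV FILTERING OVER GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which agents can be misled when some members of a network running the diffusion hidden Markov model (HMM) filter send arbitrary messages. For slowly varying states, the worst-case log-belief ratios are given by a control problem for a random walk, with an error that is uniform over all graphs and all sets of faulty agents. The unmodified filter turns out to confine lies. On an infinite graph, an agent can be misled if its walk reaches a neighbor of a faulty agent with probability above an explicit threshold, and is protected if the probability is below it. The threshold depends only on which state transitions are possible. On well-connected finite graphs, we obtain the sharp breakdown point.
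\end{abstract}

\section{INTRODUCTION AND RELATED WORK}

A group of agents tracks a hidden Markov chain by exchanging beliefs over a graph. In the diffusion HMM filter of Kayaalp, Bordignon, Vlaski and Sayed \cite{source}, each agent passes its belief through the transition model, incorporates an observation, and takes a geometric average with its neighbors. The works \cite{source,journal} bound the divergence of this filter from the centralized posterior when everyone follows the protocol. Suppose instead that a few agents are broken or malicious. How far from them does the damage extend?

Results for fixed states suggest that it extends everywhere. Log-linear social learning and adaptive social learning \cite{asl} are linear in the log-beliefs, so sufficiently extreme messages from one agent control the whole network. Ntemos et al.\ \cite{deception} show that, in the former, one adversary can succeed merely by falsifying its likelihoods. The known defenses change the fusion rule. Those in \cite{su,mitra} discard extreme messages and require redundancy in the graph, while \cite{granular} limits the reach of stubborn agents by discretizing opinions.

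The filter of \cite{source} has a feature that the linear rules lack. Its prediction step turns any belief, however extreme, into one with bounded odds. A lie therefore has bounded strength after passing through one honest agent, and must then compete with the evidence collected along its way. We determine the outcome of this competition.

The closest analyses concern linear dynamics. Acemoglu et al.\ \cite{stubborn} express the influence of stubborn agents through hitting probabilities of a random walk. Vial and Subramanian \cite{vial} use such walks to study learning with stubborn agents over finite horizons. Kayaalp and Sayed \cite{causal} compute the effect of pinning one agent's belief in log-linear and adaptive social learning. We borrow the random-walk viewpoint from this literature. Here the recursion is nonlinear and the messages are unrestricted, and the walk acquires a control. We also use the classical replacement of sums of rare-transition probabilities by their largest terms \cite{fw}. Slowly varying states were studied for a single filter by Khasminskii and Zeitouni \cite{kz}. To our knowledge, the reach of faulty agents in the diffusion HMM filter has not been examined before.

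\medskip
\noindent\textbf{Contributions.} Theorem~\ref{th:main} gives matching bounds on the worst-case log-belief ratios, for any number of states and for heterogeneous sensors. Corollary~\ref{co:error} converts them into error probabilities. Theorem~\ref{th:infinite} gives the hitting-probability threshold. It separates recurrent from transient graphs, and yields an exponent for the misled region of the planar grid that depends on the irreversibility of the hidden chain. Theorem~\ref{th:finite} bounds the number of misled agents in finite networks and locates the breakdown point. In the last two theorems, agents that are simply stuck on one wrong state already attain the thresholds.

\section{ALGORITHM DESCRIPTION}

The state $\theta_i^\circ$ takes values in a set $\Theta$ of $H\ge2$ hypotheses. At time $i$, agent $k$ observes $\xi_{k,i}$ and holds a belief $\mu_{k,i}$ on $\Theta$. There are either $K<\infty$ agents or countably many.

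\begin{assumption}\label{as:graph}
The combination matrix $A=[a_{\ell k}]$ is symmetric, stochastic and irreducible, and each agent has finitely many neighbors. In the finite case, the second largest eigenvalue modulus $\rho_2$ is less than one.
\end{assumption}

\begin{assumption}
Given the states, the observations are independent over agents and time, with likelihoods $L_k(\cdot|\theta_i^\circ)$. The likelihoods of each agent have a common support, on which $|\log L_k|\le\alpha$.
\end{assumption}

\begin{assumption}
The state is a stationary Markov chain with $T(\theta'|\theta)=[e^{\eps Q}]_{\theta\theta'}$, where $Q$ is a fixed irreducible generator and $0<\eps<1$.
\end{assumption}

Thus the agents sample a continuous-time chain with period $\eps$. Let $d(\theta,\theta')$ be the least number of jumps of $Q$ leading from $\theta$ to $\theta'$. This distance obeys the triangle inequality, but need not be symmetric. Since $e^{\eps Q}$ is positive and the first nonzero term in the power series of its $(\theta,\theta')$ entry has order $d(\theta,\theta')$, there is $c_0=c_0(Q)\in(0,1]$ with
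\begin{equation}\label{eq:T}
c_0\,\eps^{d(\theta,\theta')}\le T(\theta'|\theta)\le c_0^{-1}\eps^{d(\theta,\theta')}.
\end{equation}

Throughout, $s\in\Theta$ denotes the current true state, and
\[
D_k(\theta)\triangleq D_{\rm KL}\big(L_k(\cdot|s)\,\|\,L_k(\cdot|\theta)\big)\in[0,2\alpha].
\]
Let $X_0,X_1,\dots$ be an auxiliary random walk with transition matrix $A$. The symbols $\Prob_k$ and $\E_k$ refer to this walk alone, started at $k$.

\begin{assumption}\label{as:id}
There are $m\ge1$ and $D_0>0$ such that $\frac1m\sum_{t=1}^m\E_kD_{X_t}(\theta)\ge D_0$ for all $k$ and all $\theta\ne s$.
\end{assumption}

On a fixed finite network this is ordinary global identifiability. Individual agents may be uninformative. Assumptions~\ref{as:graph}--\ref{as:id} are in force from now on. The positive constants $C,c,C_0,C_1$ depend only on $(Q,\alpha,m,D_0)$, and $C,c$ may change from line to line.

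\subsection{Diffusion HMM Strategy}

Starting from arbitrary beliefs, the honest agents run the recursion of \cite{source}:
\begin{align}
\eta_{k,i}(\theta)&=\textstyle\sum_{\theta'}T(\theta|\theta')\mu_{k,i-1}(\theta') &&\text{(Evolve)}\label{eq:evolve}\\
\psi_{k,i}(\theta)&\propto L_k(\xi_{k,i}|\theta)^{\gamma}\,\eta_{k,i}(\theta)&&\text{(Adapt)}\\
\mu_{k,i}(\theta)&\propto\textstyle\prod_{\ell}\psi_{\ell,i}(\theta)^{a_{\ell k}}&&\text{(Combine)}\label{eq:combine}
\end{align}
We put
\[
\Lambda\triangleq\log(1/\eps),\qquad M\triangleq\Lambda/\gamma,
\]
and allow any step-size $1\le\gamma\le\Lambda$. The number $M$ plays the role of the filter's memory. Asymptotic statements refer to $M\to\infty$ with $(Q,\alpha,m,D_0)$ fixed.

\subsection{Faulty Agents}

The agents in a nonempty set $B$ replace their messages in \eqref{eq:combine} by arbitrary probability vectors, subject only to \eqref{eq:combine} being well defined. They may collude, send different messages to different neighbors, and know all states and observations, including future ones. We call any such behavior an \emph{attack}.

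Let $S$ consist of $B$ and its neighbors. An attack can set the belief of an honest agent in $S$ to any positive probability vector, by compensating for the other factors in \eqref{eq:combine}. The question concerns the agents outside $S$, all of whose neighbors are honest. Two attacks will be of particular use:
\begin{itemize}
\item \emph{Denial of $s$}: the belief of every honest agent in $S$ is kept proportional to $\eps^{-d(\cdot,s)}$.
\item \emph{Stuck at $\theta$}: every faulty agent always sends the point mass at $\theta$.
\end{itemize}

\section{MAIN RESULTS}

For $k\notin S$ we study the log-belief ratios
\[
z_{k,i}(\theta)\triangleq\log\frac{\mu_{k,i}(s)}{\mu_{k,i}(\theta)}.
\]
Let $\tau\triangleq\inf\{t\ge0:X_t\in S\}$ and $h_k(t)\triangleq\Prob_k(\tau\le t)$. A \emph{labeling} started at $\theta$ is a sequence $\sigma_1=\theta,\sigma_2,\dots$ in $\Theta$ such that $\sigma_{t+1}$ is a function of $X_1,\dots,X_t$. It is \emph{admissible} if it equals $s$ after some deterministic time. Define
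\begin{equation}\label{eq:V}
V_k(\theta)\triangleq\inf_{\sigma\ \rm admissible}\E_k\Big[\frac1M\sum_{t=1}^{\tau}D_{X_t}(\sigma_t)+\sum_{t=1}^{\tau-1}d(\sigma_{t+1},\sigma_t)-d(\sigma_\tau,s)\mathbf 1\{\tau<\infty\}\Big].
\end{equation}
We call the three terms the running, switching and terminal costs. In words, a walker carries a hypothesis backward in time. It pays for the evidence against that hypothesis and for each change of hypothesis, and it is rewarded for bringing a false one to $S$. For $H=2$ this is a stopping problem: the walker pays $D_{X_t}(\theta)/M$ per step, earns $1$ on reaching $S$, and may give up at the price of $1$.

We need two truncations of \eqref{eq:V}. The value $V^+_{k,n}(\theta)$ is the minimum over labelings with $\sigma_t=s$ for $t>n$. The value $V^-_{k,n}(\theta)$ is the minimum when $\tau$ is replaced by $\nu\triangleq\min(\tau,n)$, so that the reward is also paid at time $n$. Finally, let
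\[
v_\theta(h)\triangleq(1-h)\,d(s,\theta)-h\,d(\theta,s).
\]

\begin{lemma}\label{le:control}
For $k\notin S$, the values $V_k(\theta)$ and $V^\pm_{k,n}(\theta)$ lie in $[-H,H+2\alpha]$ and vanish at $\theta=s$. For all integers $n,t\ge1$,
\begin{gather}
V^-_{k,n}(\theta)\le V_k(\theta)\le V^+_{k,n}(\theta)\le V^-_{k,n}(\theta)+Ce^{-cn/M},\label{eq:trunc}\\
v_\theta(h_k(t))-Ce^{-ct/M}\le V_k(\theta)\le v_\theta(h_k(t))+2\alpha t/M.\label{eq:hit}
\end{gather}
The same holds if all labels are restricted to $\{\theta,s\}$.
\end{lemma}

\begin{proof}
The triangle inequality gives, for $t_1\le t_2$,
\begin{equation}\label{eq:tri}
\sum_{t=t_1}^{t_2-1}d(\sigma_{t+1},\sigma_t)\ge d(\sigma_{t_2},\sigma_{t_1})\ge d(\sigma_{t_2},s)-d(\sigma_{t_1},s).
\end{equation}
Hence all three values are at least $-d(\theta,s)$. Taking $\sigma_t=s$ for $t\ge2$ costs at most $2\alpha+H$, and costs $0$ if $\theta=s$. By \eqref{eq:tri}, on $\{\tau>n\}$ the costs that follow the $n$th running cost total at least $-d(\sigma_n,s)$. This proves the first inequality in \eqref{eq:trunc}. The second is immediate.

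By backward induction, choose a labeling that is optimal for $V^-_{k,n}$ from every position, label and remaining horizon. By \eqref{eq:tri}, we may let it stay at $s$ once it gets there. Write $R$ and $G$ for its expected running and switching costs, so that $R+G\le2\alpha+2H$. Let $\zeta$ be the number of $t\in\{1,\dots,\nu\}$ with $\sigma_t\ne s$.

For any uniformly bounded functions $(\phi_\vartheta)_{\vartheta\in\Theta}$ on the agents, telescoping between switches gives
\begin{equation}\label{eq:tele}
\Big|\sum_{t=1}^{\nu}\big(\phi_{\sigma_t}(X_t)-\phi_{\sigma_t}(X_{t-1})\big)\Big|\le2\|\phi\|_\infty\Big(1+\sum_{t=1}^{\nu-1}d(\sigma_{t+1},\sigma_t)\Big).
\end{equation}
Let $D(\vartheta)$ be the vector with entries $D_\ell(\vartheta)$, and take $\phi_\vartheta=\sum_{j=1}^{m}(1-j/m)A^jD(\vartheta)$. Then
\[
AD(\vartheta)+A\phi_\vartheta-\phi_\vartheta=\frac1m\sum_{j=1}^mA^jD(\vartheta),
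\]
which is at least $D_0$ for $\vartheta\ne s$ and is zero for $\vartheta=s$. Both $\sigma_t$ and the event $\{t\le\nu\}$ are determined before step $t$. Summing conditional expectations and using \eqref{eq:tele},
\[
D_0\,\E_k\zeta\le MR+4\alpha m(1+G)\le CM.
\]
The same argument applies to each continuation of the labeling. So on $\{\zeta>t\}$, the conditional mean of $\zeta-t$ given $X_1,\dots,X_t$ is at most $CM$. Markov's inequality on successive blocks of length $\lceil2CM\rceil$ yields
\begin{equation}\label{eq:tail}
\Prob_k(\zeta\ge t)\le Ce^{-ct/M}.
\end{equation}
Using this labeling for $V^+_{k,n}$ changes its cost only on $\{\zeta=n\}$, and by at most $2H$. This completes \eqref{eq:trunc}.

For \eqref{eq:hit}, take $n>t$. By \eqref{eq:tri}, the cost of the same labeling in the problem $V^-_{k,n}$ is at least $d(s,\theta)$ when $\sigma_\nu=s$, and at least $-d(\theta,s)$ otherwise. The latter case requires $\tau\le t$ or $\zeta>t$, so \eqref{eq:tail} gives the lower bound. For the upper bound, hold $\theta$ for $t$ steps and then switch to $s$. Every step remains valid for labels restricted to $\{\theta,s\}$.
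\end{proof}

We now show that $\Lambda V_k$ is the worst-case log-belief ratio. Define
\[
e_n\triangleq C\Big(\frac{\sqrt{n\log n}}{M}+e^{-cn/M}\Big),\qquad g_{k,n}\triangleq\sum_{t=1}^n[A^{2t}]_{kk}\le n.
\]

\begin{theorem}\label{th:main}
The constants in $e_n$ can be chosen so that the following holds. Let $k\notin S$, $\theta\ne s$, $i>n\ge2$ and $u>0$, and condition on $\theta^\circ_{i-n+1}=\dots=\theta_i^\circ=s$. Each statement below holds with probability at least $1-\exp\{-u^2M^2/(8\alpha^2g_{k,n})\}$.
\begin{enumerate}
\item[(a)] Under every attack, $z_{k,i}(\theta)/\Lambda\ge V_k(\theta)-e_n-u$.
\item[(b)] Under denial of $s$, $z_{k,i}(\theta)/\Lambda\le V_k(\theta)+e_n+u$.
\item[(c)] If the faulty agents are stuck at $\theta$, the inequality in (b) holds with the labels in \eqref{eq:V} restricted to $\{\theta,s\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the Evolve step bounds the odds.} By \eqref{eq:T} and the triangle inequality, $T(\vartheta'|\cdot)\ge c_0^2\eps^{d(\vartheta,\vartheta')}T(\vartheta|\cdot)$. Hence, for any output $\eta$ of \eqref{eq:evolve}, the vector $y(\vartheta)=\log(\eta(s)/\eta(\vartheta))$ satisfies
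\begin{equation}\label{eq:box}
-\Lambda d(\vartheta,s)-C_0\le y(\vartheta)\le\Lambda d(s,\vartheta)+C_0,
\end{equation}
where $C_0=\log(H/c_0^2)$. Applying $T$ to the weights $\eps^{-d(\cdot,s)}$ gives at most $H/c_0$ at $s$, and at least $c_0\eps^{-d(\vartheta,s)}$ at $\vartheta$. Thus, under denial of $s$, the honest agents in $S$ also satisfy
\begin{equation}\label{eq:corner}
y(\vartheta)\le-\Lambda d(\vartheta,s)+C_0
\end{equation}
for every $\vartheta$. Under the stuck attack they have $\eta=T(\cdot|\theta)$, and \eqref{eq:corner} holds for $\vartheta\in\{\theta,s\}$.

Set $b=C_1\gamma\sqrt{n\log n}$, where $C_1\ge7\alpha$ is large enough that $b\ge\max\{1,\log n,\log(1/c_0)\}$. By \eqref{eq:box}, $|z_{k,i}|\le C\Lambda$ always. If $b>\Lambda/2$, the theorem follows by enlarging the constant in $e_n$. Assume from now on that $b\le\Lambda/2$.

\emph{Step 2: the attack as boundary data.} For $1\le t\le n$, let
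\[
x_{\ell,t}(\vartheta)=\log\frac{L_\ell(\xi_{\ell,i-t+1}|s)}{L_\ell(\xi_{\ell,i-t+1}|\vartheta)},\qquad
y_{\ell,t}(\vartheta)=\log\frac{\eta_{\ell,i-t+1}(s)}{\eta_{\ell,i-t+1}(\vartheta)}.
\]
Under the conditioning, the vectors $x_{\ell,t}$ are independent, with entries in $[-2\alpha,2\alpha]$ and means $D_\ell(\cdot)$. Put $F(z)(\vartheta)=-\log\sum_{\vartheta'}T(\vartheta|\vartheta')e^{-z(\vartheta')}$. For $j\notin S$ and $t=n,\dots,1$, define
\begin{equation}\label{eq:Z}
Z_{j,t}=\sum_\ell a_{\ell j}(\gamma x_{\ell,t}+Y_{\ell,t}),\qquad
Y_{\ell,t}=\begin{cases}y_{\ell,t},&\ell\in S\text{ or }t=n,\\F(Z_{\ell,t+1}),&\text{otherwise.}\end{cases}
\end{equation}
By induction $\mu_{j,i-t+1}\propto e^{-Z_{j,t}}$, so $z_{k,i}(\theta)=Z_{k,1}(\theta)-Z_{k,1}(s)$.

This difference involves finitely many boundary vectors $y_{\ell,t}$, which we now treat as free parameters. Let $z^-$ be its minimum subject to \eqref{eq:box}. Let $z^+$ be its maximum subject to \eqref{eq:box} and, for $\ell\in S$, to \eqref{eq:corner}. Both are functions of the $x_{\ell,t}$ alone. Moreover, $z_{k,i}(\theta)\ge z^-$ under every attack, and $z_{k,i}(\theta)\le z^+$ under denial of $s$.

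\emph{Step 3: from sums to minima.} Let $F_\lambda(z)(\vartheta)=\min_{\vartheta'}\{z(\vartheta')+\lambda d(\vartheta',\vartheta)\}$. We claim that
\begin{equation}\label{eq:soft}
F_{\Lambda-b}(z)-C/n\le F(z)\le F_{\Lambda+b}(z)+C/n.
\end{equation}
The left inequality follows from
\[
\sum_{\vartheta'}T(\vartheta|\vartheta')e^{(\Lambda-b)d(\vartheta',\vartheta)}\le1+Hc_0^{-1}e^{-b}\le1+C/n.
\]
For the right one, keep a single term of the sum defining $F$. Then use $-\log T(\vartheta|\vartheta')\le(\Lambda+b)d(\vartheta',\vartheta)$ for $\vartheta'\ne\vartheta$, and $-\log T(\vartheta|\vartheta)\le|Q_{\vartheta\vartheta}|\eps\le C/n$.

These maps are monotone and commute with the addition of constants, so the errors in \eqref{eq:soft} add up to at most $C$ over $n$ steps. With $F_\lambda$ in place of $F$, recursion \eqref{eq:Z} is the dynamic programming equation for
\[
U_\lambda(\vartheta)=\min_{\sigma:\,\sigma_1=\vartheta}\E_k\Big[\gamma\sum_{t=1}^{\nu}x_{X_t,t}(\sigma_t)+\lambda\sum_{t=1}^{\nu-1}d(\sigma_{t+1},\sigma_t)+y_{X_\nu,\nu}(\sigma_\nu)\Big],
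\]
in which the observations are held fixed. Therefore
\begin{equation}\label{eq:U}
U_{\Lambda-b}(\vartheta)-C\le Z_{k,1}(\vartheta)\le U_{\Lambda+b}(\vartheta)+C.
\end{equation}

\emph{Step 4: charging the noise to the switches.} The minimizing labeling depends on the observations, so we need a bound that holds for all labelings. Let
\[
W=\gamma\max_{\vartheta}\ \max_{1\le t_1\le t_2\le\nu}\Big|\sum_{t=t_1}^{t_2}\big(x_{X_t,t}(\vartheta)-D_{X_t}(\vartheta)\big)\Big|\le4\alpha\gamma n.
\]
Given the walk, the summands are independent and centered, because they belong to different times. Hoeffding's inequality and a union bound give
\[
\Prob(W>b)\le2Hn^2e^{-b^2/(8\alpha^2\gamma^2n)}\le2Hn^{-4}.
\]
Hence $\Delta\triangleq n\,\E_k(W-b)_+$, a function of the observations, satisfies $\E\Delta\le Cb$.

A label path up to time $\nu$ has at most $\min\{n,1+\sum_{t<\nu}d(\sigma_{t+1},\sigma_t)\}$ constant pieces. Replacing $x$ by its mean therefore changes the objective of $U_\lambda$ by at most $b(1+G)+\Delta$, where $G$ is the expected switching cost of the labeling.

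Let $\beta=2b/\Lambda\le1$. If $R,G\ge0$ and $P\ge-H$ are the expected running, switching and terminal costs of a labeling, then
\begin{align*}
R+(1-\beta)G+P&\ge(1-\beta)(R+G+P)-\beta H,\\
R+(1+\beta)G+P&\le(1+\beta)(R+G+P)+\beta H.
\end{align*}
For $V^+_{k,n}$ we count the last switch $d(s,\sigma_n)$, made on $\{\tau>n\}$, as a terminal cost. Combining these inequalities with \eqref{eq:U} and the boundedness of $V^\pm_{k,n}$ gives
\begin{align}
Z_{k,1}(\vartheta)&\ge\Lambda V^-_{k,n}(\vartheta)-Cb-\Delta&&\text{under \eqref{eq:box}},\label{eq:low}\\
Z_{k,1}(\vartheta)&\le\Lambda V^+_{k,n}(\vartheta)+Cb+\Delta&&\text{under \eqref{eq:box}, with \eqref{eq:corner} on $S$}.\label{eq:up}
\end{align}
Under \eqref{eq:box} alone, the constant labeling $s$ in \eqref{eq:U} gives $Z_{k,1}(s)\le C$, and \eqref{eq:low} gives $Z_{k,1}(s)\ge-Cb-\Delta$. In view of \eqref{eq:trunc},
\begin{equation}\label{eq:means}
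\E z^-\ge\Lambda(V_k(\theta)-e_n),\qquad\E z^+\le\Lambda(V_k(\theta)+e_n).
\end{equation}

\emph{Step 5: concentration.} Since $F$ is monotone and commutes with constants, it is nonexpansive in the seminorm $\max z-\min z$. Changing one observation changes $\gamma x_{\ell,t}$ by at most $4\alpha\gamma$ in this seminorm. By \eqref{eq:Z}, it changes $Z_{k,1}(\theta)-Z_{k,1}(s)$ by at most $4\alpha\gamma[A^t]_{\ell k}$, for any fixed boundary data. The same bound then holds for $z^-$ and $z^+$. By symmetry of $A$, the squares of these bounds sum to $16\alpha^2\gamma^2g_{k,n}$.

McDiarmid's inequality \cite{mcd} states that a function of independent variables, which changes by at most $c_j$ when the $j$th variable changes, exceeds its mean by $r$ with probability at most $\exp(-2r^2/\sum_jc_j^2)$. Applying it to $-z^-$ and $z^+$ with $r=u\Lambda$, and using \eqref{eq:means}, proves (a) and (b).

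For (c), impose \eqref{eq:corner} only for $\vartheta\in\{\theta,s\}$ when defining $z^+$, and use labelings with values in $\{\theta,s\}$ to obtain \eqref{eq:up}. The rest is unchanged.
\end{proof}

With $n$ a suitable multiple of $M\log M$, the error $e_n$ is $O(M^{-1/2}\log M)$. The implied constant does not depend on the size of the network, its spectral gap, or the number of faulty agents. One attack is asymptotically worst for all agents and all wrong hypotheses simultaneously.

Say that agent $k$ \emph{errs} at time $i$ if $\theta_i^\circ$ is not the unique maximizer of $\mu_{k,i}$. Define its margin by $\underline V_k\triangleq\min_{\theta\ne s}V_k(\theta)$.

\begin{corollary}\label{co:error}
For every $\delta>0$ there are $r$ and $M_0$, independent of the graph and of $B$, with the following property. Let $M\ge M_0$, $n=\lceil rM\rceil<i$, $k\notin S$, and
\[
p=C\eps n+H\exp\{-\delta^2M^2/(128\alpha^2g_{k,n})\}.
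\]
Given $\theta_i^\circ=s$, an agent with $\underline V_k\ge\delta$ errs with probability at most $p$ under every attack. An agent with $\underline V_k\le-\delta$ errs with probability at least $1-p$ under denial of $s$.
\end{corollary}

\begin{proof}
Choose $r$ and then $M_0$ so that $e_n\le\delta/2$. Apply Theorem~\ref{th:main} with $u=\delta/4$ and a union bound over $\theta$. By stationarity, given $\theta_i^\circ=s$, the conditioning event of the theorem fails with probability $1-T(s|s)^{n-1}\le C\eps n$.
\end{proof}

Since $\eps\le e^{-M}$ and $g_{k,n}\le n$, the bound $p$ is exponentially small in $M$. Accordingly, we call a set of agents outside $S$ \emph{protected} if, for some $\delta>0$ and all large $M$, each of its members has $\underline V_k\ge\delta$. We call it \emph{captured} if the same holds with $\underline V_k\le-\delta$.

On large networks protection is stronger. We have $g_{k,n}=o(n)$ for a fixed agent of an infinite graph, where the walk cannot be positive recurrent. The same is true on finite graphs when $K\to\infty$ and $(1-\rho_2)M\to\infty$, since $[A^{2t}]_{kk}\le1/K+\rho_2^{2t}$. For fixed $\gamma$ we then get $p=O(\eps\log(1/\eps))$. This is the order of the error of the optimal filter with a fixed number of sensors and no faults \cite{kz}.

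Next we identify the captured agents. The relevant threshold is
\begin{equation}\label{eq:threshold}
h^\circ\triangleq\min_{\theta\ne s}\frac{d(s,\theta)}{d(s,\theta)+d(\theta,s)}\in\Big[\frac1H,\frac12\Big].
\end{equation}
The range follows because distances between distinct states lie in $[1,H-1]$, and $d(s,\theta)=1$ for some $\theta$. Directly from the definition,
\begin{equation}\label{eq:sign}
\min_{\theta\ne s}v_\theta(h)\ge2(h^\circ-h)\ \text{ if }h\le h^\circ,\qquad
\min_{\theta\ne s}v_\theta(h)\le-2(h-h^\circ)\ \text{ if }h\ge h^\circ.
\end{equation}
By \eqref{eq:hit} and \eqref{eq:sign}, there is a constant $r_0\ge1$, depending only on $(Q,\alpha,m,D_0)$, such that
\begin{equation}\label{eq:safe}
h_k(\lceil r_0M\rceil)\le h^\circ/2\quad\Longrightarrow\quad\underline V_k\ge h^\circ/2.
\end{equation}

\begin{theorem}\label{th:infinite}
Fix an infinite network and a finite set $B$, and let $h_k=\Prob_k(\tau<\infty)$. All statements concern agents outside $S$.
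\begin{enumerate}
\item[(a)] For each $k$, $V_k(\theta)\to v_\theta(h_k)$. Hence agent $k$ is captured if $h_k>h^\circ$ and protected if $h_k<h^\circ$. If the walk is recurrent, each agent is captured. If it is transient, infinitely many are protected.
\item[(b)] On $\mathbb Z^q$, with equal weights on an agent and its $2q$ nearest neighbors, the following holds.
\begin{itemize}
\item For $q=1$, there are $c',C'>0$ such that $\{|k|\le c'\sqrt M\}$ is captured and $\{|k|\ge C'\sqrt M\}$ is protected.
\item For $q=2$ and any $\delta>0$, the set $\{|k|^2\le M^{1-h^\circ-\delta}\}$ is captured and $\{|k|^2\ge M^{1-h^\circ+\delta}\}$ is protected.
\item For $q\ge3$, the complement of a finite set that does not depend on $M$ is protected.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Letting $t\to\infty$ in the lower bound of \eqref{eq:hit} gives $V_k(\theta)\ge v_\theta(h_k)$ for every $M$. In the upper bound, let $M\to\infty$ and then $t\to\infty$. This proves the convergence, and \eqref{eq:sign} gives the threshold. Under recurrence, $h_k=1$. Under transience, $\E_kh_{X_t}$ is the probability of visiting $S$ at time $t$ or later, which tends to zero. So $\inf_kh_k=0$. Since every $h_k$ is positive, infinitely many are below $h^\circ/2$.

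(b) For $q\ge3$, use $V_k(\theta)\ge v_\theta(h_k)$ and the fact that $h_k\to0$ as $|k|\to\infty$.

For $q=1$, let $j\ge1$ be the distance from $k$ to $S$. Kolmogorov's inequality gives $h_k(t)\le t/j^2$, so protection follows from \eqref{eq:safe}. The reflection principle gives $1-h_k(t)=O(j/\sqrt t)$. With $t=\lceil M/(8\alpha)\rceil$ and $c'$ small, we get $h_k(t)\ge3/4$ for $|k|\le c'\sqrt M$ and large $M$. Then \eqref{eq:hit} and \eqref{eq:sign} give $\underline V_k\le-1/4+o(1)$.

For $q=2$, the local central limit theorem \cite[Theorem 2.1.1]{ll} gives
\[
\Prob_0(X_j=x)=\frac{\kappa_1}{j}e^{-\kappa_2|x|^2/j}+O(j^{-2})
\]
uniformly in $x$, with absolute constants $\kappa_1,\kappa_2>0$. Summing, the expected number of visits to $S$ up to time $t$ is
\[
N_t(k)=\kappa_1|S|\log^+\frac{t}{1+|k|^2}+O(1),
\]
uniformly in $k$ and $t$. The strong Markov property gives
\[
\frac{N_t(k)}{\max_{\ell\in S}N_t(\ell)}\le h_k(t)\le\frac{N_{2t}(k)}{\min_{\ell\in S}N_t(\ell)}.
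\]
Therefore, uniformly in $k$,
\[
h_k(t)=\Big(1-\frac{\log(1+|k|^2)}{\log t}\Big)_++O\Big(\frac1{\log t}\Big).
\]
Use $t=\lceil M\log M\rceil$ in the lower bound of \eqref{eq:hit} and $t=\lceil M/\log M\rceil$ in the upper bound, and apply \eqref{eq:sign}.
\end{proof}

Neither the likelihoods nor the step-size appear in \eqref{eq:threshold}. In the limit of part (a), the captured set is decided by the network and by the pattern of zeros in $Q$.

On a fixed finite network, \eqref{eq:hit} shows that everyone is captured as $M\to\infty$. However, $M$ is only logarithmic in $1/\eps$, so it is natural to let the network grow with it. Define
\[
\bar\tau\triangleq\frac1K\sum_k\E_k\tau,\qquad\bar D(\theta)\triangleq\frac1K\sum_kD_k(\theta),\qquad\tau^\circ\triangleq M\max_{\theta\ne s}\frac{d(\theta,s)}{\bar D(\theta)}.
\]
Averaging Assumption~\ref{as:id} over $k$ gives $\bar D(\theta)\ge D_0$ for $\theta\ne s$, so $\tau^\circ$ is of order $M$.

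\begin{theorem}\label{th:finite}
Consider networks with $K<\infty$ agents.
\begin{enumerate}
\item[(a)] At most $C|S|M$ agents outside $S$ have $\underline V_k<h^\circ/2$. If $|S|\le cK/M$, their number is also at most $C|S|/(1-\rho_2)$.
\item[(b)] Let the network and $B$ vary with $M$ in such a way that $(\log K)/(1-\rho_2)=o(M)$, and fix $\delta>0$. If $\bar\tau\le(1-\delta)\tau^\circ$, all agents outside $S$ are captured. If $\bar\tau\ge(1+\delta)\tau^\circ$, all but $o(K)$ agents are protected.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $t=\lceil r_0M\rceil$, $\beta=1-1/(2t)$ and $f_k=\E_k\beta^\tau$. Since $\beta^t\ge1/2$, relation \eqref{eq:safe} shows that each agent to be counted has $f_k>h^\circ/4$. Double stochasticity gives
\[
\sum_kf_k\le\sum_{j\ge0}\beta^j\sum_k\Prob_k(X_j\in S)=2t|S|,
\]
which proves the first claim. Next, $f=1$ on $S$ and $f=\beta Af\le Af$ outside $S$. With $\bar f$ the average of $f$,
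\[
(1-\rho_2)\sum_k(f_k-\bar f)^2\le f^{\mathsf T}(I-A)f\le|S|.
\]
If $|S|\le cK/M$ with $c$ small, then $\bar f\le h^\circ/8$. Each counted agent then contributes at least $(h^\circ/8)^2$ to the sum.

(b) We may assume $\delta\le1/H$. Write $t_*=(\log K)/(1-\rho_2)$, $w_k=\E_k\tau$ and $w^*=\max_kw_k$. From $|[A^t]_{\ell k}-1/K|\le\rho_2^t$ and the Markov property, $w_k\le t+(1+K\rho_2^t)\bar\tau$. Since $K\rho_2^t\le K^{1-t/t_*}$, the choice $t=\lceil\sqrt{Mt_*}\rceil$ gives
\begin{equation}\label{eq:wstar}
\bar\tau\le w^*\le(1+o(1))\bar\tau+o(M).
\end{equation}

We first remove the heterogeneity of the sensors. The vectors $\phi_\theta=\sum_{t\ge1}A^t(D(\theta)-\bar D(\theta)\mathbf 1)$ satisfy
\[
AD(\theta)+A\phi_\theta-\phi_\theta=\bar D(\theta)\mathbf 1,\qquad
\|\phi\|_\infty\le2\alpha\sum_{t\ge1}\min(1,K\rho_2^t)=O(t_*)=o(M).
\]
By \eqref{eq:tele}, replacing every $D_\ell$ by $\bar D$ changes the expected cost of a labeling by at most $o(1)(1+G)$. Labelings of bounded expected cost have bounded $G$. Hence this replacement changes $V_k(\theta)$ by $o(1)$, uniformly in $k$.

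Suppose that $\bar\tau\le(1-\delta)\tau^\circ$, and let $\theta$ attain the maximum in $\tau^\circ$. Hold the label $\theta$ for $n$ steps and let $n\to\infty$. By \eqref{eq:wstar},
\[
V_k(\theta)\le\bar D(\theta)w_k/M-d(\theta,s)+o(1)\le-\delta+o(1).
\]

Suppose now that $\bar\tau\ge(1+\delta)\tau^\circ$. Set
\[
\omega_k=(1+\delta)w_k/w^*-1\in[-1,\delta],\qquad\Phi_k(\theta)=\omega_k\,d(\theta,s).
\]
Then $\Phi_k(s)=0$ for all $k$, and $\Phi_k(\theta)=-d(\theta,s)$ for $k\in S$. Moreover,
\begin{equation}\label{eq:sub1}
\Phi_k(\theta)\le\Phi_k(\theta')+d(\theta',\theta).
\end{equation}
For $\omega_k\le0$ this follows from the triangle inequality. For $\omega_k>0$ it holds because $0\le\Phi_k\le\delta H\le1$. Outside $S$ we have $w=\mathbf 1+Aw$, and thus
\begin{equation}\label{eq:sub2}
\Phi_k(\theta)-\E_k\Phi_{X_1}(\theta)=\frac{(1+\delta)d(\theta,s)}{w^*}\le\frac{d(\theta,s)}{\tau^\circ}\le\frac{\bar D(\theta)}M.
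\end{equation}
Apply \eqref{eq:sub2} and \eqref{eq:sub1} alternately along any admissible labeling. Its expected cost, computed with $\bar D$, is then at least $\Phi_k(\theta)$. So $V_k(\theta)\ge\omega_kd(\theta,s)-o(1)$.

Finally, $\bar\tau\ge\tau^\circ\ge M/(2\alpha)$, so \eqref{eq:wstar} gives $\bar\tau/w^*\to1$. The numbers $w_k/w^*$ are at most one and their average tends to one. Hence $\omega_k\ge\delta/2$ for all but $o(K)$ agents.
\end{proof}

The time $\tau^\circ$ has a simple reading. It is the longest time that evidence arriving at rate $\gamma\bar D(\theta)$ needs to overturn log-odds of $\Lambda d(\theta,s)$ against the truth. The network is captured when its walk finds a neighbor of a faulty agent sooner than that.

Each capture statement in Theorems~\ref{th:infinite} and \ref{th:finite} was proved with labels in $\{\theta,s\}$, for one $\theta$ common to all agents. By Theorem~\ref{th:main}(c), faulty agents stuck at this $\theta$ already make the captured agents err with probability tending to one. Collusion and foresight do not move the thresholds. We make no claim exactly at the thresholds, or when $M$ stays bounded.

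\section{EXAMPLES}

The following cases are evaluated from the theorems, without simulation.

\medskip
\noindent\textbf{Two-way and one-way dynamics.} If every possible jump of $Q$ can also be made in reverse, then $d$ is symmetric and $h^\circ=1/2$. This covers the binary symmetric chain used in \cite{source} and all birth--death chains. If the state moves in one direction around a cycle, then $d(s,\theta)+d(\theta,s)=H$ and $h^\circ=1/H$. The most effective lie is then to announce the next state too early. Honest agents need only one rare transition to accept it, but $H-1$ to return to the truth.

Table~\ref{tab} compares the two cases. Its last row uses $h_k=r^{-j}$ for an agent at distance $j$ from $S$ in a regular tree of degree $r+1$.

\begin{table}[h]
\centering
\caption{Agents outside $S$ that one faulty agent can mislead, under uniform weights.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
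\begin{tabular}{lcc}
Network&Two-way jumps&One-way cycle\\\hline
Line&of order $\sqrt M$&of order $\sqrt M$\\
Planar grid&$M^{1/2+o(1)}$&$M^{1-1/H+o(1)}$\\
$\mathbb Z^q$, $q\ge3$&$O(1)$&$O(1)$\\
Tree of degree $r+1\ge4$&none&captured if $r^j<H$, protected if $r^j>H$
\end{tabular}
\end{table}

Exact knowledge of the dynamics can thus make the agents more vulnerable. Our proofs use the true law of the state only to bound the probability of a recent jump, in Corollary~\ref{co:error}. Everywhere else, $Q$ is the generator that the agents insert in \eqref{eq:evolve}. By giving every transition a positive rate in their model, they raise $h^\circ$ to its largest value $1/2$, whatever the true $Q$ is.

\medskip
\noindent\textbf{Expanders.} On any finite network,
\[
\frac{K}{2|S|}-1\le\bar\tau\le\frac{K}{(1-\rho_2)|S|}.
\]
The left side follows from $\Prob(\tau<t)\le t|S|/K$ for a uniform starting point. The right side follows from $(1-\rho_2)|S|\bar\tau^2\le w^{\mathsf T}(I-A)w=K\bar\tau$, since $w$ vanishes on $S$.

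Suppose that the degrees are bounded and that $\rho_2$ is bounded away from one. In the regime of Theorem~\ref{th:finite}(b), the critical fraction of faulty agents is then of order $\gamma/\log(1/\eps)$, wherever they are placed. Below a small multiple of this fraction, part (a) shows that only $O(|B|)$ agents can be misled. For the step-size $\gamma=K$ favored in \cite{source} and a single faulty agent, the transition from total capture to bounded damage occurs at a network size of order $\sqrt{\log(1/\eps)}$.

\end{document}
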